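# Learning the Tilt from Purchases in AI-Assisted Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of AI-assisted search of Dong, Jhunjhunwala and Kanoria, a user sends a costly message about a $d$-dimensional preference vector and buys the best of $n$ sampled recommendations. An assistant that samples from its posterior does worse than one that samples from a tuned, *tilted* distribution. We ask whether the tuning is needed. Our assistant starts from the posterior and, in each generation, is retrained only to imitate what its users bought.

We show that this loop finds the optimal tilt, and we determine how fast. With exponentially large menus, the number of generations required does not depend on $d$. With smaller menus, down to $n=2$, the utility in generation $t$ follows one explicit curve in $t\log n/d$. Suppose the scaled communication cost $c_c$ is below the scaled search cost $c_s$. For large $d$, the best payoff of generation $t$ then falls short of the tuned optimum by $(c_s-c_c)(1+o(1))\log t/(2t)$. The best average payoff over $T$ generations falls short by an explicit constant times $T^{-1/2}$. Both optima require hybrid policies, in which search serves to train the assistant. Finally, when purchase logs are pooled across generations, we prove near-optimality for arbitrary preference distributions and utilities.

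## 1 Introduction

A generative shopping assistant is trained by imitation: given a request, it learns to produce the product that goes with that request. If the training data recorded each user's ideal product, the assistant would sample from the posterior over preferences. Dong, Jhunjhunwala and Kanoria (2026), henceforth DJK, show that this is wasteful. The best sampling distribution leans further toward the user's message, by an amount that depends on the message precision and on the menu size. With this tilt, the optimal interaction uses only the cheaper of communication and search. Without it, a hybrid regime appears. DJK regard the tilt as the product of a more capable and more deliberately tuned system.

Once an assistant is deployed, however, its training data change. The platform observes purchases, and each purchase is one of the assistant's own recommendations. Feedback loops of this kind are usually considered a hazard, because they can destroy diversity. Yet a purchase also reveals which of $n$ recommendations served the user best, and that is the information needed for tuning.

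**Research Question.** *If an assistant is repeatedly retrained on what its users bought, does it find the optimal tilt by itself, and how should communication and search be sized while it learns?*

We find that it does. Posterior sampling is the first step, and optimal tilting the large-dimension limit, of a single training process. The menu size controls the speed of that process. Search therefore has a value that the static model does not capture.

### 1.1 Main Contributions

We make three contributions. First, we prove that retraining on purchases approaches the optimal tilt, with bounds on the number of generations for both large and small menus. Second, we find the optimal interaction policy and its loss after a given amount of retraining, with sharp constants. Third, we show that near-optimality does not depend on the spherical model when logs are pooled.

#### 1.1.1 Model:

We keep the preferences, messages and costs of DJK. The assistant, or *agent*, samples from the posterior in generation $0$. In generation $t+1$ it samples from the conditional distribution, given the message, of the product bought in generation $t$. It has no tilt parameter, and it never sees a preference vector or a utility.

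#### 1.1.2 Results and Insights:

**Imitation finds the tilt.** For menus of size $e^{\alpha d}$, the utility shortfall in generation $t$ is $O(1/t)$ as $d\to\infty$. The shortfall averaged over generations stays small for all longer horizons (Theorem 2). For subexponential menus we obtain the exact learning curve (Theorem 3).

**The hybrid regime fades slowly.** When communication is cheaper, a tuned agent shows one product. An agent that shows one product never learns anything from purchases. The optimal compromise for generation $t$ is a menu of size $\exp\{(1+o(1))\,d\log t/(2t)\}$, whatever the two costs are. If earlier generations also count, the menu should be much larger (Theorem 4).

**The switching curve moves quickly.** The range of costs in which communication is used approaches the diagonal $c_c=c_s$ at least geometrically fast in $t$ (Proposition 5).

**General preferences.** With pooled logs, the retrained agent competes with every somewhat smaller menu, including one designed with full knowledge of the population (Theorem 6).

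### 1.2 Related Work

**AI-Assisted Search:** DJK derive the large-$d$ utility of posterior sampling and of the optimal tilt. We use their decomposition of utilities and their rate function. Their sampling distributions are fixed in advance.

**Adaptive Lossy Compression:** The closest antecedent is the *natural type selection* of Zamir and Rose (2001). For a memoryless source on a finite alphabet, they regenerate an i.i.d. codebook from the type of a codeword that met a distortion target. They show that this converges to the optimal reproduction distribution, through an iteration related to those of Blahut (1972) and Arimoto (1972). The idea that selection can discover an optimal codebook distribution is theirs. In our loop the menu size is fixed and the whole law of the selected item is inherited. There is no parametric refit, so the dynamics do not reduce to a finite-dimensional alternating minimization. We obtain matching bounds on the cost of learning, and Theorem 6 needs no product structure. Our telescoping of log-densities is the standard device behind Arimoto's convergence bound and the analysis of multiplicative weights (Freund and Schapire 1999).

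**Self-Consuming Models:** Feedback loops can homogenize recommendations (Chaney et al. 2018) and degrade generative models (Shumailov et al. 2024). Gerstgrasser et al. (2024) show that accumulating data can prevent the degradation. Ferbach et al. (2024) show that retraining on samples curated according to one reward function concentrates the model on its maximizers. Wei et al. (2026) let preferences evolve with the model. Here users who send the same message disagree with one another, and the objective is the best of $n$ items, so the right outcome is a calibrated amount of diversity. The bound of $\log n$ nats on the effect of one selection step is familiar from best-of-$n$ sampling (Beirami et al. 2024).

**Stable Menus:** Stable lotteries (Cheng et al. 2020) are random menus that no outside item beats for more than a small share of users. Cai and Zheng (2026) obtain such guarantees for i.i.d. samples from equilibria of multi-player games, and study self-play. Theorem 6 reaches an approximate guarantee of this kind by imitation alone. The number of generations it needs can stay bounded as the menu grows exponentially.

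## 2 Model Description

Preferences $\mathbf h$ and products $\boldsymbol\theta$ lie on the unit sphere $\mathcal S^{d-1}$. The vector $\mathbf h$ is uniform, and utility is $\langle\mathbf h,\boldsymbol\theta\rangle$. An *interaction policy* $(\kappa,n)$ is held fixed across generations.

**User–Agent interaction:** Generation $t=0,1,2,\dots$ has four stages.

1. *Communication:* The user sends $\mathbf m\in\mathcal S^{d-1}$ with density proportional to $e^{\kappa\langle\mathbf h,\mathbf m\rangle}$. Let $q_0(\cdot\,|\,\mathbf m)$ be the resulting posterior.
2. *Recommendation:* The agent draws $n$ independent products from $q_t(\cdot\,|\,\mathbf m)$.
3. *Search:* The user buys the best of them.
4. *Retraining:* $q_{t+1}(\cdot\,|\,\mathbf m)$ is the conditional law of the purchase given $\mathbf m$.

The last stage describes maximum likelihood training on message–purchase pairs, with unlimited data and an unrestricted model.

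**Objective:** Let $U_t$ be the expected utility of the purchase, and let $\mathcal I_d(\kappa)$ be the mutual information between $\mathbf h$ and $\mathbf m$. The payoff of generation $t$ is
$$
\mathcal P_{d,t}(\kappa,n)=U_t-\frac{c_s}{d}\log n-\frac{c_c}{d}\,\mathcal I_d(\kappa),
$$
where $c_s,c_c>0$ are fixed. The case $t=0$ is the posterior sampling objective of DJK. We also consider the average $T^{-1}\sum_{t<T}\mathcal P_{d,t}$.

### 2.1 Decomposition of Recommendation and Purchase for a given Message

Write $\bar v=\sqrt{1-v^2}$ for $v\in[-1,1]$. Each $q_t$ is invariant under rotations that fix $\mathbf m$. It is therefore determined by the law of the *weight* $V=\langle\boldsymbol\theta,\mathbf m\rangle$, which we also denote by $q_t$. With $W=\langle\mathbf h,\mathbf m\rangle$, the utility of item $i$ is
$$
WV_i+\bar W\bar V_iX_i .
$$
Here $W\sim q_0$, $V_i\sim q_t$, each $X_i$ is distributed as one coordinate of a uniform point of $\mathcal S^{d-2}$, and all these variables are independent.

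**Lemma 1 (One generation).** *Let $n\ge2$. For a law $q$ on $(-1,1)$, let $M$ be the best utility among $n-1$ items with weights drawn from $q$. With $X$ an independent copy of $X_1$, define*
$$
S_q(v)=n\,\mathbb P\big(Wv+\bar W\bar vX>M\big).
$$
*Then $q_{t+1}(dv)=S_{q_t}(v)\,q_t(dv)$. In particular, $q_t\le n^tq_0$.*

If $n=1$, then $q_t=q_0$ for every $t$. Following DJK, we parametrize the policy by $\rho\in[0,1)$ and $\alpha\geq0$, with
$$
\kappa=\frac{(d-3)\rho}{1-\rho^2},\qquad n=\lfloor e^{\alpha d}\rfloor .
$$
The rate functions of $X$ and $W$ are
$$
J(x)=-\tfrac12\log(1-x^2),\qquad I_\rho(v)=J(v)-J(\rho)-\frac{\rho(v-\rho)}{1-\rho^2}.
$$
For $\tau\ge0$, let $v_\tau\in[\rho,1)$ solve $I_\rho(v_\tau)=\tau$.

**Tuned Benchmark:** Put $x_\alpha=\sqrt{1-e^{-2\alpha}}$, so that $J(x_\alpha)=\alpha$. For large $d$, a deterministic tilt $v$ gives utility
$$
g(v)=\rho v+\bar\rho\,\bar v\,x_\alpha .
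$$
Its maximum is $u^*=(\rho^2+\bar\rho^2x_\alpha^2)^{1/2}$, attained at the optimal tilt $v^*=\rho/u^*$ of DJK. Direct calculation gives
$$
J(u^*)=J(\rho)+\alpha,\qquad u^*-g(v)=\frac{u^*}{2}\big[(v-v^*)^2+(\bar v-\bar v^*)^2\big]. \tag{1}
$$
The best limiting payoff of a tuned agent is $\Phi(\min\{c_c,c_s\})$, where
$$
\Phi(c)=\max_{0\le u<1}\{u-cJ(u)\},\qquad\text{attained at } r(c)=\tfrac12\big(\sqrt{c^2+4}-c\big).
$$

## 3 Main Results and Insights under Retraining on Purchases

### 3.1 Intuitive Explanation behind the Learning Dynamics

The posterior puts mass about $e^{-dI_\rho(v)}$ near the weight $v$. Each generation multiplies this mass by $S_q(v)\le n$. A product that is better than everything else on the menu receives the full factor $n$. The agent should therefore reach weight $v$ after about $dI_\rho(v)/\log n$ generations.

**Why learning stops at the optimal tilt.** A product with weight $v^*$ delivers utility $u^*$ with probability about $1/n$. If the current menu delivers noticeably less than $u^*$, that product wins exponentially more often than $1/n$, and its mass grows. Mass cannot exceed one, so the shortfall cannot persist.

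**Why the rate is $\log t/(2t)$.** For small $\alpha$, the optimal tilt is within order $\alpha$ of $1$, so $I_\rho(v^*)\approx\frac12\log(1/\alpha)$. Reaching it in $t$ generations requires $t\alpha\approx\frac12\log(1/\alpha)$, that is, $\alpha\approx\log t/(2t)$. Each unit of $\alpha$ costs $c_s$ and replaces communication worth $c_c$.

### 3.2 Theoretical Results and Insights for $d\to\infty$

Let $\varepsilon_d=\sqrt{\log d/d}$.

**Theorem 2 (Retraining learns the tilt).** *Fix $\rho\in(0,1)$ and $\alpha>0$, and let $\Delta_t=u^*-U_t$. There is a constant $C=C(\rho,\alpha)$ such that the following hold for all large $d$, simultaneously for all $T\ge1$ and $t\ge0$.*

1. *Average shortfall:*
$$\frac1T\sum_{t<T}\Delta_t\le\frac{2I_\rho(v^*)}{\alpha T}+C\varepsilon_d .$$
2. *Shortfall of a given generation:*
$$-C\varepsilon_d\le\Delta_t\le\frac{2I_\rho(v^*)}{\alpha(t+1)}+C(t+1)\varepsilon_d .$$
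3. *Convergence of the weight:*
$$\int(v-v^*)^2\,q_{t+1}(dv)\le\frac{2\Delta_t}{u^*}+C\varepsilon_d .$$

The agent thus learns the tilt that is right for the message precision and the menu size, although it is told neither. The first bound has no restriction on the horizon, so it rules out a lasting loss of diversity. The second is informative for $t=o(1/\varepsilon_d)$. Section 4 obtains a bound for individual generations over much longer horizons by pooling logs. The proof is in Appendix B.1.

Menus in practice are small. The next result shows that they also teach the agent, at the largest rate that Lemma 1 allows.

**Theorem 3 (Learning curve for small menus).** *Fix $\rho\in(0,1)$. Let $n=n_d\ge2$ and $t=t_d$ satisfy $\log n=o(d)$ and $t\log n/d\to\tau\in(0,\infty)$. Then $q_t$ converges weakly to the point mass at $v_\tau$, and $U_t\to\rho v_\tau$.*

The curve rises from the posterior sampling value $\rho^2$ to the tuned value $\rho$, and $1-v_\tau$ is of order $e^{-2\tau}$. Generations and the logarithm of the menu size are perfect substitutes in this range. The proof is in Appendix B.2.

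We now optimize the policy. Each statement below concerns every limit point, as $d\to\infty$, of the triple $(\Gamma,\rho,\alpha)$. Here $\rho$ and $\alpha=d^{-1}\log n$ describe an optimal policy, and $\Gamma$ is $\Phi(\min\{c_c,c_s\})$ minus the optimal value.

**Theorem 4 (Optimal interaction policy after retraining).**

1. *Search-only regime: Let $c_c>c_s$. For either objective and any number of generations, $\Gamma=0$, $\rho=0$ and $\alpha=J(r(c_s))$.*
2. *Last generation: Let $c_c<c_s$, and maximize $\mathcal P_{d,t}$. As $t\to\infty$, we have $\rho\to r(c_c)$ and*
$$
\Gamma=(c_s-c_c)\,\frac{\log t+O(\sqrt{\log t})}{2t},\qquad \alpha=\frac{\log t+O(\sqrt{\log t})}{2t}.
$$
3. *All generations: Let $c_c<c_s$, and maximize $T^{-1}\sum_{t<T}\mathcal P_{d,t}$. As $T\to\infty$, we have $\rho\to r:=r(c_c)$ and*
$$
\Gamma=(2+o(1))\sqrt{\frac{(c_s-c_c)A}{T}},\qquad \alpha=(1+o(1))\sqrt{\frac{A}{(c_s-c_c)T}},
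$$
*where*
$$
A=r\int_r^1I_r(v)\,dv=r\left[\frac{(1-r)(2+r)}{2(1+r)}-\log\frac{2}{1+r}\right].
$$

The proof is in Appendix B.3.

#### 3.2.1 Asymptotic Regimes of Operation

**Search-Only Regime.** Without a message, the uniform distribution is both optimal and unchanged by retraining. There is nothing to learn.

**Hybrid Regime.** When communication is cheaper, the optimal policy uses a positive amount of search at every large finite horizon. Its purpose is to move the agent toward the message, which eventually makes search unnecessary. In part 2 the leading term of the menu exponent does not depend on the costs. A menu exponent smaller by a constant factor leaves the agent too far from the optimal tilt. In part 3 the early users also count, so it pays to learn faster. The constant $A$ is the area between the learning curve of Theorem 3 and its limit.

### 3.3 Theoretical Results and Insights for Finite $d$

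The effect of retraining on the value of a weak message can be computed exactly. Let $Z_1\ge Z_2$ be the two largest utilities among $n$ independent uniform products.

**Proposition 5 (Value of a weak message).** *Fix $d\ge5$, $n\ge2$ and $t$. Define $b_0=1$ and*
$$
b_{j+1}=\big(1-\mathbb E[Z_1Z_2]\big)\,b_j+\mathbb E[Z_1].
$$

1. *As $\kappa\to0$, the density of $q_t(\cdot\,|\,\mathbf m)$ relative to the uniform law is $1+\kappa b_t\langle\boldsymbol\theta,\mathbf m\rangle+O(\kappa^2)$, and*
$$
\mathcal P_{d,t}(\kappa,n)-\mathcal P_{d,t}(0,n)=\frac{\kappa^2}{2d}\left[\frac{2b_t\,\mathbb E[1-Z_1^2]-b_t^2\,\mathbb E[Z_1(1-Z_2^2)]}{d-1}-\frac{c_c}{d}\right]+O(\kappa^3).
$$
2. *Let $r_s=r(c_s)$. If*
$$
c_c<c_s\Big[1-(1-r_s)^2(1-r_s^2)^{2t}\Big], \tag{2}
$$
*then for all large $d$, every maximizer of $\mathcal P_{d,t}$ has $\kappa>0$.*

The number $b_t$ is the factor by which the agent amplifies a weak message. For $c_s=1$, the right side of (2) is $0.854$, $0.944$, $0.979$ and $0.992$ at $t=0,1,2,3$. A few generations therefore make communication worthwhile almost up to the diagonal. We claim only that (2) is sufficient.

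The formula also shows a limit of imitation. For $n=2$ we have $\mathbb E[Z_1Z_2]=0$, so $b_t$ grows without bound and the bracket in part 1 eventually becomes negative. At fixed $d$, an agent with a very small menu can over-amplify a weak message. The proof is in Appendix C.

## 4 Recommendations from Pooled Purchase Logs

We now drop the sphere. Conditional on a message, let the user's type have any distribution, let products range over any measurable space, and let utility be any measurable function. Ties are broken uniformly at random. The agent starts from any $q_0$ and keeps all of its data:
$$
q_t=\frac{q_0+p_0+\dots+p_{t-1}}{t+1},
$$
where $p_j$ is the law of the purchase from $n$ independent draws of $q_j$.

A *benchmark* is any menu of $k\le n$ products, possibly random, that is independent of the user's type given the message. Let $p^*$ be the law of the product that the user would buy from it, and let $D=D_{\mathrm{KL}}(p^*\|q_0)$. Let $L_t$ be the probability that the user strictly prefers this product to every item in an independent generation-$t$ menu.

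**Theorem 6 (Arbitrary preferences).** *Let $K=\sqrt{n/k}$. For every benchmark and every $t\ge1$,*
$$
\frac1t\sum_{j<t}L_j\le E_t:=\frac{D+\log(t+1)}{t\log(1+K/t)}+\frac1K,\qquad L_t\le3\sqrt{E_t}+\frac2t .
$$

Suppose $n/k\ge e^{\delta d}$ and $D\le Bd$ for constants $\delta,B>0$. For large $d$ and $t\le e^{\delta d/4}$, the definition gives
$$
E_t\le\frac{4B/\delta+2}{t}+e^{-\delta d/2}.
$$
Since $t\log(1+K/t)$ increases in $t$, we also have $E_t\to0$ uniformly over $e^{\delta d/4}\le t\le\exp(e^{\delta d/8})$. Thus a number of generations independent of $d$ suffices, and the guarantee then holds in each generation for a doubly exponential time. For bounded utilities, the utility shortfall is at most a constant times $L_t$. When $n/k=e^{\delta d}$, the extra search cost is $c_s\delta$.

The condition on $D$ is mild. It holds for every benchmark if the catalog is finite and $q_0$ gives each product mass at least $e^{-Bd}$. This allows arbitrarily correlated preferences over $d$ discrete features. It also holds on the sphere, with a constant $B$, for $k=e^{O(d)}$ draws from the posterior conditioned to have weight within $1/d$ of a given tilt. The proof is in Appendix D.

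## 5 Conclusion

An assistant that only imitates its own sales approaches the performance of an optimally tuned one. The gap between posterior sampling and tilting can therefore be read as a cost of learning, which we have determined to leading order. Our analysis assumes unlimited data in each generation and a policy that is fixed over time. It leaves open the effect of finite samples, and whether Theorem 2 holds for every individual generation at all horizons.

## A Proofs of Essential Lemmas

### A.1 Proof of Lemma 1

Ties have probability zero. By exchangeability, the probability that the purchase has weight in a set $E$ is $n$ times the probability that item $1$ has weight in $E$ and beats the other items. Conditioning on $V_1$ gives the formula. The last claim follows from $S_q\le n$. ∎

### A.2 Tail Estimates

The densities of $W$ and $X$ are proportional to $e^{-(d-3)I_\rho(w)}$ and $e^{-(d-4)J(x)}$. Both rate functions have second derivative at least $1$, and they vanish with their first derivatives at $\rho$ and $0$ respectively. Both normalizing integrals are therefore of order $d^{-1/2}$.

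Write $B_v=[v-1/d,v+1/d]$ and $x_+=\max\{x,0\}$. The following bounds are uniform for $\rho$ in compact subsets of $[0,1)$. For $y\ge0$,
$$
\mathbb P(|W-\rho|\ge y)\le Ce^{-(d-3)y^2/2},\qquad \mathbb P(I_\rho(W)\ge y)\le C\sqrt d\,e^{-(d-3)y}. \tag{3}
$$
For $0\le x<1$,
$$
\mathbb P(X\ge x)\le C\sqrt d\,e^{-(d-4)J(x)}. \tag{4}
$$
Integrating over intervals of length of order $1/d$, for fixed $v\in(-1,1)$ and for $x\le x_0<1$ we get
$$
q_0(B_v)\ge d^{-C}e^{-dI_\rho(v)},\qquad \mathbb P(X>x)\ge d^{-C}e^{-dJ(x_+)}. \tag{5}
$$

The log-ratio of the posterior to the prior is $(d-3)[J(W)-I_\rho(W)]+O(1)$. The bracket is affine in $W$ and equals $J(\rho)$ at $W=\rho$. Hence
$$
\mathcal I_d(\kappa)=dJ(\rho)+O(\sqrt d). \tag{6}
$$
Also, $\mathcal I_d$ is increasing, since its derivative is $\kappa\operatorname{Var}(W)$.

### A.3 Bounds on the Dynamics

Let $U(q)$ be the expected utility when the $n$ weights are drawn from $q$. In Lemmas 7 and 8, $\rho\in[0,1)$ and $\alpha>0$ are fixed, $d$ is large, and $\varepsilon=\varepsilon_d$. Constants do not depend on $q$.

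**Lemma 7 (Near-monotonicity).** *For every law $q$ on $(-1,1)$,*
$$
\int g\,dq-C\varepsilon\le U(q)\le\int g\,S_q\,dq+C\varepsilon .
$$
*Consequently $U_t\le u^*+C\varepsilon$ and $U_{t+1}\ge U_t-2C\varepsilon$.*

*Proof.* Since $J''\ge1$, we have $J(x+y)\ge J(x)+y^2/2$ for $x,y\ge0$ with $x+y<1$. Take a large constant $C_1$. By (3) and (4), with probability at least $1-2/d$,
$$
|W-\rho|\le C_1\varepsilon\quad\text{and}\quad\max_iX_i\le x_\alpha+C_1\varepsilon .
$$
On this event, a purchase of weight $V$ has utility at most $g(V)+C\varepsilon$. Its weight has law $S_q\,q$, which gives the upper bound.

Since $|g|\le1$, Markov's inequality shows that the set $G=\{g\ge\int g\,dq-\varepsilon\}$ has $q(G)\ge\varepsilon/3$. By (5), for large $C_1$, each item has $V_i\in G$ and $X_i\ge x_\alpha-C_1\varepsilon$ with probability at least $d/n$. Some item does so with probability at least $1-e^{-d}$. Together with (3), this gives the lower bound. ∎

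**Lemma 8 (Growth).** *Fix $v\in(-1,1)$ and $x_0<1$, and put $y_t=(U_t-\rho v)/(\bar\rho\,\bar v)$. If $y_t\le x_0$ for all $t<T$, then*
$$
\sum_{t<T}\big[\alpha-J((y_t)_+)\big]\le I_\rho(v)+CT\varepsilon ,
$$
*where $C$ does not depend on $T$.*

*Proof.* Consider generation $t$. We have $M\ge-1$ and $\mathbb EM\le U_t\le1$, so Markov's inequality gives $\mathbb P(M\le U_t+\varepsilon)\ge\varepsilon/3$. By (3), the event
$$
\{M\le U_t+\varepsilon,\ |W-\rho|\le C_1\varepsilon\}
$$
has probability at least $\varepsilon/4$. On this event, an item with weight in $B_v$ wins whenever its own $X$ exceeds $y_t+C\varepsilon$. This $X$ is independent of the event. By (5),
$$
d^{-1}\log S_{q_t}\ge\alpha-J((y_t)_+)-C\varepsilon\qquad\text{on }B_v .
$$
By Lemma 1,
$$
1\ge q_T(B_v)\ge q_0(B_v)\prod_{t<T}\inf_{B_v}S_{q_t}.
$$
Take logarithms and apply (5) to $q_0(B_v)$. ∎

**Lemma 9 (Speed limit).** *Fix $t$, and let $(\rho_d,d^{-1}\log n_d)\to(\rho,\alpha)\in[0,1)\times[0,\infty)$. Then*
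$$
\limsup_{d\to\infty}U_t\le\max\{g(v):I_\rho(v)\le(t+1)\alpha\}.
$$

*Proof.* Fix $\delta>0$. By Lemma 1 and (3), the probability that some item has $I_{\rho_d}(V_i)>(t+1)\alpha+\delta$ is at most
$$
n^{t+1}C\sqrt d\,e^{-(d-3)((t+1)\alpha+\delta)}\to0 .
$$
With probability tending to one, we also have $|W-\rho|\le\delta$ and $\max_iX_i\le x_\alpha+\delta$. The functions $I_{\rho_d}$ converge uniformly to $I_\rho$, which has compact sublevel sets. Let $\delta\downarrow0$. ∎

**Lemma 10 (Arrival time).** *Let $\rho\in[\rho_1,\rho_2]\subset(0,1)$, $\alpha\in(0,1]$ and $\eta\in(0,\frac12]$. Let $u^\circ,v^\circ$ be the values of $u^*,v^*$ at $(\rho,(1-\eta)\alpha)$. There is a constant $K_1=K_1(\rho_1,\rho_2)$ such that, under the policy $(\rho,\alpha)$, every limit point $u_t$ of $U_t$ satisfies:*

1. *$u_t\ge\rho\,v_{(t+1)\alpha}$;*
2. *$u_t\ge u^\circ$ whenever $(t+1)\alpha>I_\rho(v^\circ)+K_1/\eta$.*

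*Proof.* Pass to a subsequence along which $U_j\to u_j$ for all $j\le t$. By Lemma 7, $u_0\le\dots\le u_t$.

For part 1, suppose $u_t<\rho v$ for some $v\in(\rho,v_{(t+1)\alpha})$. Then every $y_j$ in Lemma 8 is eventually negative. That lemma gives $(t+1)\alpha\le I_\rho(v)$, a contradiction.

For part 2, write $I=I_\rho(v^\circ)$. We first find $K_0=K_0(\rho_1,\rho_2)>0$ such that
$$
I_\rho(v)\le I-K_0\quad\Longrightarrow\quad g(v)\le\rho v^\circ. \tag{7}
$$
Uniformly in $v$, we have $I_\rho(v)=-\log\bar v+O(1)$. For large $K_0$, the hypothesis of (7) therefore gives $\ell:=\bar v/\bar v^\circ\ge4/\rho$. Next, $x_\alpha^2\le2x_{(1-\eta)\alpha}^2$, so $\bar\rho x_\alpha\le\sqrt2\,u^\circ\bar v^\circ\le\sqrt2\,\bar v^\circ$. Using $v\le1-\bar v^2/2$ and $v^\circ\ge1-(\bar v^\circ)^2$, we get
$$
g(v)-\rho v^\circ\le(\bar v^\circ)^2\big(\rho+\sqrt2\,\ell-\rho\ell^2/2\big)\le0 .
$$
This proves (7).

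Put $K_1=K_0+1$, and suppose that $(t+1)\alpha>I+K_1/\eta$ but $u_t<u^\circ$. Apply Lemma 8 at $v^\circ$ with $T=t+1$. Since $u^\circ=\rho v^\circ+\bar\rho\,\bar v^\circ x_{(1-\eta)\alpha}$, every summand is at least $\eta\alpha$ in the limit.

Let $N$ be the number of $j\le t$ with $(j+1)\alpha\le I-K_0$, so that $N\alpha\ge I-K_1$. For these $j$, Lemma 9 and (7) give $u_j\le\rho v^\circ$, and the limiting summand is $\alpha$. Hence
$$
I\ge N\alpha+(t+1-N)\eta\alpha\ge\eta(t+1)\alpha+(1-\eta)(I-K_1).
$$
This implies $(t+1)\alpha\le I+K_1/\eta$, a contradiction. ∎

## B Proofs of Results in Section 3.2

### B.1 Proof of Theorem 2

Lemma 7 gives $\Delta_t\ge-C\varepsilon_d$, and clearly $\Delta_t\le2$. Apply Lemma 8 at $v=v^*$, where
$$
y_t=x_\alpha-\frac{\Delta_t}{\bar\rho\,\bar v^*}.
$$
If $\Delta_t\ge0$, then $y_t\le x_\alpha(1-\Delta_t)$. Convexity of $J$ and $J(0)=0$ give
$$
\alpha-J((y_t)_+)\ge\alpha\min\{1,\Delta_t\}\ge\alpha\Delta_t/2 .
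$$
If $\Delta_t<0$, the left side is still at least $\alpha\Delta_t/2-C\varepsilon_d$, because $J$ is locally Lipschitz. Summing proves part 1.

By Lemma 7, $\Delta_t\le\Delta_j+2C(t-j)\varepsilon_d$ for $j\le t$. Averaging over $j\le t$ and using part 1 proves part 2.

Lemma 7 also gives $\int(u^*-g)\,dq_{t+1}\le\Delta_t+C\varepsilon_d$. Part 3 follows from (1). ∎

### B.2 Proof of Theorem 3

Below, $c>0$ denotes constants that may depend on the fixed parameters of the proof. Note that $t\to\infty$ and $t=O(d)$.

**Step 1: No weights beyond $v_\tau$.** Fix $b\in(v_\tau,1)$. If $|v|\ge b$, then $I_\rho(v)\ge I_\rho(b)>\tau$. Lemma 1 and (3) give
$$
n\,q_j(|V|\ge b)\le e^{-cd}\qquad\text{for all }j\le t. \tag{8}
$$
Since $n=e^{o(d)}$, for each fixed $\delta>0$ the event $\{|W-\rho|\le\delta,\ \max_i|X_i|\le\delta\}$ has probability at least $1-e^{-cd}$. Taking $\delta$ small gives the following fact.

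(∗) For each fixed $\delta'>0$, with probability at least $1-e^{-cd}$, every item is preferred to all items whose weight is smaller by at least $\delta'$.

**Step 2: Upper tails do not shrink.** Choose $\delta>0$ with $\delta\le(\rho-\delta)(1-b)$. Let $\mathcal G$ be the event that $|W-\rho|\le\delta$ and that the $n-1$ items defining $M$ satisfy $|V_i|<b$ and $|X_i|\le\delta$. On $\mathcal G$, we have $|M|\le Wb+\delta\le W$. Hence
$$
\frac{d}{dv}\,\frac{M-Wv}{\bar v}=\frac{Mv-W}{\bar v^3}\le0 .
$$
For $j\le t$, the function $S'(v)=n\,\mathbb P(Wv+\bar W\bar vX>M,\ \mathcal G)$ is therefore nondecreasing, and $0\le S_{q_j}-S'\le e^{-cd}$. Chebyshev's association inequality gives, for every $a$,
$$
q_{j+1}([a,1])\ge q_j([a,1])\int S'\,dq_j\ge(1-e^{-cd})\,q_j([a,1]). \tag{9}
$$

**Step 3: Weights near $v_\tau$ appear.** Fix $\rho<a<a_1<a_2<v_\tau$ and an integer $m\ge1$. Choose $\gamma\in(0,1/6)$ with $I_\rho(a_2)<(1-6\gamma)\tau$.

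Suppose that $q_j([a_1,1])\le\gamma/n$ for all $j<t-m$. By (∗), for these $j$ we have, on $[a_2,1]$,
$$
S_{q_j}\ge n(1-2\gamma)\ge n^{1-6\gamma}.
$$
By (5), this implies
$$
q_{t-m}([a_2,1])\ge\exp\{d[(1-6\gamma)\tau-I_\rho(a_2)]-o(d)\}>1,
$$
which is impossible. So $q_j([a_1,1])>\gamma/n$ for some $j<t-m$. By (9), $q_{t-m}([a_1,1])\ge\gamma/(2n)$ for large $d$.

**Step 4: They take over.** Put $\delta'=(a_1-a)/m$. By (∗),
$$
q_{j+1}([-1,x-\delta'))\le q_j([-1,x))^n+o(1).
$$
Apply this $m$ times, starting from $j=t-m$ and $x=a_1$. The first application gives at most $e^{-\gamma/2}+o(1)$. Each later one at least squares the bound, up to $o(1)$. Thus
$$
\limsup_{d\to\infty}q_t([-1,a))\le\exp(-2^{m-2}\gamma).
$$
Let $m\to\infty$, and then let $a\uparrow v_\tau$ and $b\downarrow v_\tau$. With (8), this proves the weak convergence.

The utility of the first item therefore converges in probability to $\rho v_\tau$. By Step 1, the best item has utility at most $\rho b+o(1)$ with probability tending to one, for every $b\in(v_\tau,1)$. Hence $U_t\to\rho v_\tau$. ∎

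### B.3 Proof of Theorem 4

The policy $(\kappa,n)=(0,1)$ has payoff $0$, and utility is at most $1$. By (6) and the monotonicity of $\mathcal I_d$, the parameters $(\rho,\alpha)$ of optimal policies stay in a compact subset of $[0,1)\times[0,\infty)$ that depends only on the costs. Optimal policies exist by continuity in $\kappa$.

Take a subsequence along which $(\rho,\alpha)$ and the relevant $U_j$ converge, with $U_j\to u_j$. Let $u$ denote $u_t$ for the first objective, and $T^{-1}\sum_{j<T}u_j$ for the second. By (6), the limiting payoff is $u-c_s\alpha-c_cJ(\rho)$. Lemma 9 gives $u_j\le u^*$.

**Part 1.** By (1), the limiting payoff is at most
$$
u^*-c_sJ(u^*)-(c_c-c_s)J(\rho)\le\Phi(c_s),
$$
with equality only if $\rho=0$ and $u^*=r(c_s)$. When $\kappa=0$, every $q_t$ is the uniform law on the sphere. By Lemma 7, the policy with $\rho=0$ and $\alpha=J(r(c_s))$ attains $\Phi(c_s)$.

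For the remaining parts, let $c_c<c_s$ and $r=r(c_c)$. By (1),
$$
\Gamma=\big[\Phi(c_c)-u^*+c_cJ(u^*)\big]+(c_s-c_c)\alpha+(u^*-u), \tag{10}
$$
and all three terms are nonnegative. In particular, $\Gamma\to0$ forces $\alpha\to0$, $u^*\to r$ and $\rho\to r$.

For the upper bounds on $\Gamma$, we choose small $\alpha$ and $\eta$, and define $\rho$ by $J(\rho)=J(r)-(1-\eta)\alpha$. In the notation of Lemma 10,
$$
u^\circ=r,\qquad r-\rho=O(\alpha),\qquad I_\rho(v^\circ)=\tfrac12\log(1/\alpha)+O(1).
$$
The shortfall of this policy is
$$
(c_s-c_c)\alpha+c_c\eta\alpha+(r-u). \tag{11}
$$

**Part 2, upper bound.** Take $\eta=(\log t)^{-1/2}$ and
$$
\alpha=\frac{\log t+(2K_1+2)\sqrt{\log t}}{2t}.
$$
For large $t$, part 2 of Lemma 10 gives $u_t\ge r$. By (11),
$$
\Gamma\le(c_s-c_c)\,\frac{\log t+O(\sqrt{\log t})}{2t}.
$$

**Part 2, lower bound.** For an optimal policy, (10) and the bound just proved give
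$$
\alpha\le\frac{\log t+O(\sqrt{\log t})}{2t},\qquad u^*-u_t=O\Big(\frac{\log t}{t}\Big).
$$
By Lemma 9, some $v$ satisfies $I_\rho(v)\le(t+1)\alpha$ and $g(v)\ge u_t$. Since $\bar v^*=\bar\rho x_\alpha/u^*=O(\sqrt\alpha)$, identity (1) gives $\bar v=O(\sqrt{\log t/t})$. Hence
$$
(t+1)\alpha\ge I_\rho(v)=-\log\bar v+O(1)\ge\tfrac12(\log t-\log\log t)-O(1).
$$
This proves the formula for $\alpha$. The formula for $\Gamma$ follows from $\Gamma\ge(c_s-c_c)\alpha$.

**Part 3, upper bound.** By Fubini's theorem,
$$
A(\rho):=\rho\int_0^\infty(1-v_\tau)\,d\tau=\rho\int_\rho^1I_\rho(v)\,dv .
$$
Integration by parts gives $\int_\rho^1[J(v)-J(\rho)]\,dv=\int_\rho^1v/(1+v)\,dv$. This yields the stated closed form for $A=A(r)$ and shows that $A(\rho)$ is continuous.

Take $\alpha=\sqrt{A/((c_s-c_c)T)}$ and $\eta=(\log T)^{-1/2}$. By part 2 of Lemma 10, $u_j\ge r$ for all but the first $O(\alpha^{-1}\log T)$ generations. For those first generations, part 1 of Lemma 10 gives
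$$
r-u_j\le O(\alpha)+\rho(1-v_{(j+1)\alpha}).
$$
Since $1-v_\tau$ is decreasing,
$$
\sum_{j<T}(r-u_j)\le\frac{A(\rho)}{\alpha}+O(\log T).
$$
By (11), $\Gamma\le(2+o(1))\sqrt{(c_s-c_c)A/T}$.

**Part 3, lower bound.** For an optimal policy, we now know that $\alpha\to0$ and $\rho\to r$. Lemma 9 and $u^*\ge\rho$ give
$$
u^*-u_j\ge\rho(1-v_{(j+1)\alpha})-x_\alpha .
$$
If $T\alpha$ stayed bounded along a subsequence, the last term of (10) would stay bounded away from zero. Hence $T\alpha\to\infty$.

Fix $\tau_0$. Sum the last display over $j$ with $(j+1)\alpha\le\tau_0$, and drop the remaining nonnegative terms. The result is a Riemann sum, and letting $\tau_0\to\infty$ afterwards gives
$$
\sum_{j<T}(u^*-u_j)\ge\frac{A-o(1)}{\alpha}.
$$
By (10),
$$
\Gamma\ge(c_s-c_c)\alpha+\frac{A-o(1)}{\alpha T}.
$$
The arithmetic–geometric mean inequality gives the matching lower bound on $\Gamma$. Near-equality in it forces the stated value of $\alpha$. ∎

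## C Proof of Proposition 5

Let $\sigma$ be the uniform law on the sphere, and put $\phi(\boldsymbol\theta)=\langle\boldsymbol\theta,\mathbf m\rangle$. Let $\omega$ and $F$ be the density and distribution function of one coordinate under $\sigma$. Since $\omega(z)\propto(1-z^2)^{(d-3)/2}$,
$$
\chi(z):=\int_z^1y\,\omega(y)\,dy=\frac{(1-z^2)\,\omega(z)}{d-1}. \tag{12}
$$
The density of $Z_1$ is $n\omega F^{n-1}$. The density of $(Z_1,Z_2)$ is $n(n-1)\omega(z_1)\omega(z_2)F(z_2)^{n-2}$ on $z_1>z_2$.

**Part 1.** Let $f_t$ be the density of $q_t(\cdot\,|\,\mathbf m)$ with respect to $\sigma$, and put
$$
H_t(\mathbf h,z)=\int\mathbf 1\{\langle\mathbf h,\boldsymbol\theta\rangle\le z\}\,f_t(\boldsymbol\theta)\,\sigma(d\boldsymbol\theta).
$$
Then
$$
f_{t+1}(\boldsymbol\theta)=f_t(\boldsymbol\theta)\;n\!\int f_0(\mathbf h)\,H_t(\mathbf h,\langle\mathbf h,\boldsymbol\theta\rangle)^{n-1}\,\sigma(d\mathbf h).
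$$
This is a continuous polynomial map of $(f_0,f_t)$ in the supremum norm. Every $f_t$ therefore has a Taylor expansion in $\kappa$ in that norm, with constant term $1$ and higher coefficients of mean zero.

Suppose the linear coefficient of $f_t$ is $b_t\phi$, as it is for $t=0$. Then
$$
H_t(\mathbf h,z)=F(z)-\kappa b_t\chi(z)\phi(\mathbf h)+\kappa^2\psi(\mathbf h,z)+O(\kappa^3),
$$
where $\int\psi(\mathbf h,z)\,\sigma(d\mathbf h)=0$ for every $z$. For bounded $G$, symmetry gives
$$
\int\phi(\mathbf h)\,G(\langle\mathbf h,\boldsymbol\theta\rangle)\,\sigma(d\mathbf h)=\phi(\boldsymbol\theta)\int zG(z)\omega(z)\,dz .
$$
The linear coefficient of $f_{t+1}$ is thus $\phi$ times
$$
b_t+\int z\omega\big[nF^{n-1}-b_t\,n(n-1)F^{n-2}\chi\big]\,dz=b_t+\mathbb EZ_1-b_t\,\mathbb E[Z_1Z_2]=b_{t+1}.
$$

Next, expand
$$
U_t=1-\int_{-1}^1\!\int f_0(\mathbf h)\,H_t(\mathbf h,z)^n\,\sigma(d\mathbf h)\,dz .
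$$
The linear term in $\kappa$ integrates to zero. So do the terms containing $\psi$ or the quadratic coefficient of $f_0$. Since $\int\phi^2\,d\sigma=1/d$, the coefficient of $\kappa^2$ is
$$
\frac1{2d}\left[2b_t\int nF^{n-1}\chi\,dz-b_t^2\int n(n-1)F^{n-2}\chi^2\,dz\right].
$$
By (12), the two integrals equal $\mathbb E[1-Z_1^2]/(d-1)$ and $\mathbb E[Z_1(1-Z_2^2)]/(d-1)$. Finally, $\mathcal I_d(\kappa)=\kappa^2/(2d)+O(\kappa^3)$. This proves part 1.

**Part 2.** Let $n$ be optimal among policies with $\kappa=0$. The proof of Theorem 4(1), restricted to these policies, shows that $d^{-1}\log n\to J(r_s)$. By (4) and (5), applied in dimension $d+1$, both $Z_1$ and $Z_2$ converge in probability to $r_s$.

The limiting recursion is $b_{j+1}=(1-r_s^2)b_j+r_s$, whose solution satisfies
$$
1-r_sb_t=(1-r_s)(1-r_s^2)^t .
$$
Since $c_s=(1-r_s^2)/r_s$, the bracket in part 1, multiplied by $d$, converges to
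$$
(1-r_s^2)(2b_t-r_sb_t^2)-c_c=c_s\big[1-(1-r_sb_t)^2\big]-c_c .
$$
This is positive under (2). For each large $d$, a small positive $\kappa$ therefore improves on every policy with $\kappa=0$. ∎

## D Proof of Theorem 6

Let $S_j(\theta)$ be $n$ times the probability that $\theta$ is bought when it is shown with $n-1$ independent draws from $q_j$. As in Lemma 1, $p_j=S_jq_j$. Hence $(j+2)q_{j+1}=(j+1+S_j)q_j$, and
$$
(t+1)\frac{dq_t}{dq_0}=\prod_{j<t}\Big(1+\frac{S_j}{j+1}\Big). \tag{13}
$$

**Average over generations.** Assume $D<\infty$, and let $\mathcal A_j=\{\theta:S_j(\theta)\ge K\}$. A fixed product outside $\mathcal A_j$ strictly beats the whole generation-$j$ menu with probability at most $K/n$. The $k$ benchmark products are independent of the user and of that menu. A union bound gives
$$
L_j\le p^*(\mathcal A_j)+\frac{kK}{n}=p^*(\mathcal A_j)+\frac1K .
$$
Every factor in (13) is at least $1$, and the $j$th factor is at least $1+K/t$ on $\mathcal A_j$. Take logarithms and integrate against $p^*$ to get
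$$
\log(1+K/t)\sum_{j<t}p^*(\mathcal A_j)\le\log(t+1)+\int\log\frac{dq_t}{dq_0}\,dp^*\le\log(t+1)+D .
$$
The last step is the Gibbs variational inequality. The two displays prove the first bound.

**A given generation.** Condition on the user and the benchmark. Let $y$ be the $q_j$-mass of products that the user finds at least as good as the best benchmark product. Then $L_j=\mathbb E(1-y)^n$.

For $j<t$, pooling gives $q_t\ge\beta q_j$ with $\beta=(j+1)/(t+1)$. Moreover,
$$
(1-\beta y)^n-(1-y)^n\le n(1-\beta)y(1-\beta y)^{n-1}\le\frac{1-\beta}{\beta},
$$
because $nz(1-z)^{n-1}\le1$ on $[0,1]$. Therefore
$$
L_t\le L_j+\frac{t-j}{j+1}.
$$

If $E_t>1/4$, the second bound of the theorem is trivial. Otherwise let $m=\lceil t\sqrt{E_t}\rceil\le t$. By the first bound, some $j\in\{t-m,\dots,t-1\}$ has $L_j\le tE_t/m\le\sqrt{E_t}$. For this $j$, we have $j+1\ge t/2$ and $t-j\le t\sqrt{E_t}+1$. Hence $L_t\le3\sqrt{E_t}+2/t$. ∎
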